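# Learning Conventions with Progressive Hiding: Θ(2^k) Bits to Match Any k-Bit Protocol

Claude

*Autonomous unpublished manuscript*

## Abstract

Partners who practise with open cards must eventually replace what they could see by what they can say. We ask how good the resulting convention is when the practice follows the *progressive hiding* algorithm of Heymann and Lanctot. Both partners hold arbitrary, correlated private hands, so a short message cannot convey a hand. We prove that, with a small entropy bonus and from almost every initialization, progressive hiding learns a convention within ε of the best $k$-bit interactive protocol, provided its messages have $O(2^k/\varepsilon^3)$ bits. This length does not depend on the number of deals. Without open cards, the same learner can fail at every message length. The order $2^k$ is optimal, and improving on it is Unique-Games-hard even against one-way protocols. A similar guarantee holds for a class of larger teams that includes Trade Comm.

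## 1 Introduction

This paper bounds the payoff of the conventions that a team learns by progressive hiding.

Progressive hiding (Heymann and Lanctot, 2025) lets agents look at cards that they are not supposed to see. It charges them the squared distance between their policy and its projection onto the legal policies, and it returns that projection. Its authors bound the regret in the relaxed game. They also report a small signaling game in which their method found a working convention in 48% of the runs, whereas counterfactual regret minimization found none. The regret bound does not explain this difference, and it does not bound the payoff of the returned policy.

One must first choose a benchmark. In Bridge or Hanabi, hands carry far more information than messages do, and the meaning of a message depends on the cards of the partner who hears it. The open-card payoff is then usually out of reach. What a skilled pair possesses is a good *short* protocol. This suggests the following question.

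> If some $k$-bit protocol plays well, how long must the messages be for progressive hiding to play as well, without being shown the protocol?

The answer rests on a side effect of the projector. With hidden cards, a hint that is too weak to change the listener's decision earns nothing, so silence can be stable. With open cards, a weak hint that is correlated with the listener's cheating makes part of that cheating legal, and lowers the penalty. Learning can therefore stop only when the speaker knows almost nothing that predicts the cheating. We show that this condition certifies near-optimality against all short protocols at once.

### 1.1 Contribution

Our main result is Theorem 1. For a fixed number of actions, messages of $O(2^k/\varepsilon^3)$ bits make *every* stable point of progressive hiding as good, up to ε, as *every* $k$-bit protocol. The distribution of the hands and the bounded payoff are arbitrary. We change the original algorithm in one respect, by adding an entropy bonus.

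Theorem 2 treats teams with several speakers and several listeners. Theorem 3 shows that it is Unique-Games-hard to manage with $o(2^k)$ bits, even against one-way protocols. A polynomial-time variant of the method matches this bound, so $\Theta(2^k)$ is also the computational threshold for designing conventions.

Section 2 sets up the model and Section 3 discusses earlier work. Section 4 describes the stable points of the relaxed game. Section 5 states the theorems, Section 6 gives examples, and Section 7 discusses limits. All proofs are in the Appendix.

## 2 Preliminary

We write $[n]=\{1,\dots,n\}$. Norms are Euclidean, and $H$ is the entropy in nats.

### 2.1 Games with a round of talk

Nature draws a deal ω from a full-support distribution on a finite set Ω. Each **speaker** $s$ sees her hand $x_s(\omega)\in X_s$ and nothing else, and chooses a word $m_s\in[K]$. The **message length** is $\log_2K$.

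Then $n$ **listeners** act in turn. Listener $i$ chooses $a_i\in[W]$, where $W\ge2$. His information map is
$$\mathcal X_i=(\mathbf m,y_i),$$
where $\mathbf m$ lists all the words and $y_i=y_i(\omega,a_{<i})\in Y_i$ is a private observation. The team receives $r(\omega,a_1,\dots,a_n)\in[0,1]$.

A policy profile μ induces a law on plays, with expectation $\mathbb E_\mu$. We set $J(\mu)=\mathbb E_\mu[r]$.

### 2.2 Benchmarks

A **two-agent game** has one speaker, Alice, with hand $x\in X$, and one listener, Bob, with hand $y\in Y$.

A **protocol of size $M$** is a partition of $X\times Y$ into at most $M$ rectangles $A_j\times B_j$, together with rules $b_j:Y\to[W]$. On the $j$th rectangle, Bob plays $b_j(y)$. Let $V_M$ be the best payoff of such a protocol. The transcripts of a deterministic dialogue form a partition into rectangles. Hence no dialogue of $k$ bits, even an interactive and randomized one, earns more than $V_{2^k}$.

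A protocol is **one-way** if every $B_j$ equals $Y$, so that Alice simply says one of $M$ words. Let $V_M^\to\le V_M$ be the best one-way payoff.

We fix a number $R\ge1$ such that
$$\mathbb E\min_{c\in\mathbb R}\|r(\omega,\cdot)-c\mathbf 1\|^2\le R^2 .$$
One can always take $R^2=\max(1,W/4)$. If only one action pays in each deal, one can take $R=1$.

### 2.3 Relaxation and projector

In the relaxed game, listener $i$ sees the whole history $(\omega,\mathbf m,a_{<i})$. The speakers see nothing new. With two agents, this relaxation has perfect recall.

Let μ be a full-support relaxed profile. We regard the action distribution $\mu_i$ of listener $i$ as a random vector in $\mathbb R^W$. As in Heymann and Lanctot's algorithm, the projector averages under the current profile:
$$\gamma_i=\mathbb E_\mu[\mu_i\mid\mathcal X_i],\qquad D_i=\mu_i-\gamma_i .$$
We call $D_i$ the **cheating** of listener $i$. Its coordinates sum to zero, $\|D_i\|^2\le2$, and $\mathbb E_\mu[D_i\mid \mathcal X_i]=0$.

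The **projection** γ of μ keeps the speakers' policies and gives listener $i$ the policy $\gamma_i$. It is implementable in the original game.

## 3 Related Works

**Information relaxation.** Progressive hiding descends from progressive hedging (Rockafellar and Wets, 1991). Using a penalty of conditional mean zero as a certificate of optimality is the idea behind the duality of Brown, Smith and Sun (2010). Here $2\lambda D_i$ plays that role. The additional difficulty is that the certificate must remain valid when the speaker changes what the listener knows.

**Learning to signal.** Reinforcement finds a perfect code in the two-state Lewis game (Argiento et al., 2009), while larger Lewis games have stable inefficient outcomes (Pawlowitsch, 2008). Calvano, Possnig and Tolvanen (2026) study how reinforcement learning unravels babbling in cheap talk. Sahitaj, Tsikiridis and Bichler (2026) study first-order methods in structured signaling games. Liu, You and Zhang (2026) treat learning to communicate under quasi-classical information structures. We know of no earlier guarantee for a local learner against all short protocols with arbitrary hands on both sides.

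**Communication complexity.** A known $k$-bit dialogue can be simulated by one message of about $2^k$ bits, and this is tight (Kushilevitz and Nisan, 1997). Finding an optimal protocol is NP-hard in several formulations (Papadimitriou and Tsitsiklis, 1982; Hirahara, Ilango and Loff, 2025). The closest result to our threshold is due to Canonne, Guruswami, Meka and Sudan (2015). They prove that imperfectly shared randomness raises the cost of a protocol from $k$ to $2^{\Theta(k)}$. Our obstacle is computation instead of noise, but our lower bound exploits the same contrast between single-coordinate and low-influence strategies. It follows the template of Khot et al. (2007) and uses the Gaussian bounds of Mossel (2010).

**Borrowed ideas.** That a little information can be worthless is due to Radner and Stiglitz (1984). Kearns and Mansour (1999) showed that a quadratic impurity removes this obstacle for decision trees. Comparing a covariance with a temperature is the splitting test of deterministic annealing (Rose, 1998). Testing a Hessian in random directions is familiar from low-rank semidefinite programming (Mei et al., 2017). Proposition 3 is an energy-increment argument in the manner of Frieze and Kannan (1999).

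## 4 Stable Points of the Relaxed Game

### 4.1 Algorithm

Fix a penalty $\lambda>0$ and a temperature $\tau>0$. Listener $i$ pays $\lambda\|D_i\|^2$. Every agent earns a bonus equal to τ times the entropy of his or her decision. The relaxed criterion is
$$\mathcal F(\mu)=\mathbb E_\mu\Big[r-\lambda\sum_i\|D_i\|^2+\tau\sum_iH(\mu_i)+\tau\sum_sH(\mu_s)\Big].$$

A **decision point** $g$ is a hand of a speaker or a history at which a listener acts. Let $Q_g(d)$ be the expected payoff, plus later bonuses and minus later penalties, given that $d$ is chosen at $g$. Let $D_g$ be the cheating at $g$, with $D_g=0$ for speakers.

> **Algorithm 1: Progressive hiding with an entropy bonus**
>
> *Input:* λ, τ, a step size η, and initial score vectors $\theta_g$ with coordinates summing to zero.
>
> Repeat:
> 1. Set $\mu(g)=\operatorname{softmax}(\theta_g)$ at every decision point.
> 2. Compute the projection γ of μ.
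> 3. Compute the local rewards $q_g=Q_g-2\lambda D_g$.
> 4. Set $\theta_g\leftarrow(1-\eta\tau)\theta_g+\eta q_g$, and subtract its mean coordinate.
>
> *Output:* γ.

For $\tau=0$, this is Algorithm 2 of Heymann and Lanctot with a constant penalty and entropic follow-the-regularized-leader. For $\tau>0$, the local update is magnetic mirror descent with a uniform magnet (Sokota et al., 2023).

### 4.2 Properties

A full-support profile is **stable** if the gradient of $\mathcal F$ vanishes there and its Hessian is negative semidefinite.

**Proposition 1.** *Fix the game, λ, τ, and a bounded set of initial scores. For every sufficiently small η, Algorithm 1 converges to a stable profile from Lebesgue-almost every initialization in that set.*

For a listener $i$ and a real function $f$ of a speaker's hand, define
$$U_i(f)=\mathbb E_\mu\big\|\mathbb E_\mu[f(x_s)D_i\mid\mathcal X_i]\big\|^2 .$$
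This measures how well $f$ predicts the cheating that remains after the words have been heard.

**Proposition 2 (nothing is left to say).** *Suppose that*
$$K\ \ge\ \frac{4\lambda}{\tau}\,W^n e^{1/\tau}.\tag{1}$$
*At every stable profile, for every speaker $s$, listener $i$ and function $f:X_s\to\mathbb R$,*
$$U_i(f)\le\frac{2\tau}{\lambda}\,\mathbb E[f(x_s)^2].$$

## 5 The Value of the Learned Convention

### 5.1 Two agents

**Theorem 1.** *In a two-agent game satisfying (1), the projection γ of every stable profile satisfies, for all $M$,*
$$J(\gamma)\ \ge\ V_M-\frac{R^2}{8\lambda}-\sqrt{8\lambda\tau M}-\tau\ln W .$$
*In particular, let $\varepsilon\in(0,1)$ and set*
$$\lambda=\frac{R^2}{2\varepsilon},\qquad \frac1\tau=\frac{16R^22^k}{\varepsilon^3}+\frac{4\ln W}{\varepsilon}.$$
*With messages of $O(R^22^k/\varepsilon^3+\varepsilon^{-1}\log W)$ bits and a small step size, the output of Algorithm 1 converges from almost every initialization to a policy with payoff at least $V_{2^k}-\varepsilon$.*

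Neither the message length nor λ and τ depend on the number of deals. The learned policy uses a single message, although the benchmark may use a dialogue.

*Proof sketch for Theorem 1.* Condition (1) forces Alice to spread each hand over many words. She can then encode a faint copy of any function $f$ in a random half of her vocabulary. Stability says that this perturbation does not pay, which gives Proposition 2.

Bob's optimality condition bounds the advantage of any competing protocol by its correlation with his cheating. That correlation splits over the rectangles of the protocol. Proposition 2 bounds each term, and Cauchy–Schwarz leaves a factor $\sqrt M$.

### 5.2 Larger teams

When the payoff couples several listeners, open cards also let them agree on which joint action to play.

We say that a game has a **perfect $M$-word convention with gap $\Delta\in(0,1]$** if two conditions hold.

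- In each deal, one joint action $a^*(\omega)$ pays at least Δ more than every other.
- The team can always play $a^*(\omega)$ when each speaker uses $M$ words and each listener $i$ acts on $y_i$ and the word of one designated speaker $s(i)$.

The learner is told neither this convention nor the designated speakers.

**Theorem 2.** *In such a game, under (1), the projection of every stable profile plays $a^*(\omega)$ with probability at least*
$$1-\frac{n(n+1)(2\lambda+\tau\ln W)}{\Delta}-n\sqrt{\frac{2M\tau}{\lambda}} .$$
*This is at least $1-\varepsilon$ for $\lambda=\varepsilon\Delta/(12n^2)$ and $\tau=\lambda\min\{1/\ln W,\ \varepsilon^2/(8n^2M)\}$. The message length required by (1) is then polynomial in $n$, $M$, $\log W$, $1/\Delta$ and $1/\varepsilon$.*

### 5.3 The message length is optimal

Against dialogues, the order $2^k$ is forced by the classical index problem. Give Alice $2^{k-1}$ uniform bits and Bob a uniform index, and ask Bob for the indexed bit. A $k$-bit dialogue always wins. By Fano's inequality, a single message that wins with probability $3/4$ has $\Omega(2^k)$ bits.

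Against one-way protocols, $k$ bits are enough in principle, and the obstacle is finding them. On the positive side, growing the message one bit at a time makes the method efficient.

**Proposition 3.** *Given an explicit two-agent game with rational data, $M$ and ε, one can compute a one-way convention with $O(R^2M/\varepsilon^3)$ bits and payoff at least $V_M-\varepsilon$. The time is polynomial in the input size, $M$ and $1/\varepsilon$.*

**Theorem 3.** *Fix an even $M\ge4$, an integer $K$ and $\delta>0$. Under the Unique Games Conjecture, it is NP-hard to distinguish, for explicit two-agent games with two actions, between*
$$V_M^\to\ge1-\delta\qquad\text{and}\qquad V_K^\to\le\frac12+\sqrt{\frac{\ln(2K)}{\pi(M-2)}}+\delta .$$

For example, let $k\ge5$ and suppose that a single $k$-bit message can win 99% of the deals. It is then hard to find a convention with $2^k/10$ bits that wins 70% of them. With $O(2^k)$ bits, every stable point in Theorem 1 wins 98%.

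A proof of Khot's (2002) conjecture has been announced (OpenAI, 2026). Given that result, Theorem 3 is unconditional.

## 6 Examples

### 6.1 Guess or pass

This game is a variant of Heymann and Lanctot's Cooperative Matching Pennies. Alice sees the roll of a fair die and speaks. Bob may pass for a payoff of $1/2$. He may instead guess the roll, earning 1 if he is right and 0 otherwise. Here $V_6^\to=1$, so Theorem 1 gives a payoff of $1-\varepsilon$.

**Proposition 4.** *Run Algorithm 1 on this game without relaxation, so that Bob sees only the word and $D=0$. For every $K\ge2$, every $\tau>0$ and every sufficiently small η, a nonempty open set of initializations converges to a profile with payoff below $1/2$.*

Long messages and the entropy bonus alone therefore do not give Theorem 1.

### 6.2 Hats

Alice sees $N$ hats with independent uniform colors in $[W]$ and makes an announcement. A randomly chosen wearer, who sees all the other hats, must then name his own color. Announcing the sum of the colors modulo $W$ always wins. The same device underlies strong Hanabi strategies (Cox et al., 2015).

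By Theorem 1, progressive hiding wins with probability $1-\varepsilon$ using $O(W/\varepsilon^3)$ bits, whatever $N$ is. A listener who ignored the visible hats would need $\Omega(N)$ bits.

### 6.3 Trade Comm

With the information map written down by Heymann and Lanctot, Trade Comm has two speakers and two listeners. Each deal has exactly one successful pair of requests. Each request depends on the trader's own item and on the item of the other speaker. Theorem 2 applies with $\Delta=1$ and $M$ equal to the number of items.

## 7 Discussion

The penalty of progressive hiding is designed to make a policy implementable. We have shown that it also pays the speaker for information that the listener cannot yet use. With $\Theta(2^k)$ bits, this removes every stable convention that is noticeably worse than a $k$-bit protocol.

**Limitation.** We do not bound the number of iterations of Algorithm 1. Its step size depends on the game, and its tables are exponential in the message length. Only Proposition 3 has a running-time guarantee. The analysis of Algorithm 1 needs $\tau>0$ and exact expectations. Proposition 2 controls one speaker at a time, so Theorem 2 does not cover a listener who needs the parity of two speakers' bits. Proposition 4 compares with the same learner on hidden cards, and does not exclude other remedies for silence.

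**Further work.** The optimal dependence on ε is open. It would also be useful to treat messages that are themselves costly moves, as bids are in Bridge.

## Appendix

We drop the subscript μ from expectations.

### A. Proof of Proposition 1

We use two published results.

- A bounded sequence converges if, for a real-analytic $F$ and some $c>0$, it satisfies $F(\theta^{t+1})-F(\theta^t)\ge c\|\nabla F(\theta^t)\|\,\|\theta^{t+1}-\theta^t\|$ and moves only when $F$ strictly increases (Absil, Mahony and Andrews, 2005).
- Let $T$ be a $C^1$ self-map of an open set with everywhere invertible differential. The points whose orbit converges to a fixed point where that differential has an eigenvalue of modulus greater than 1 form a null set (Lee et al., 2019, Theorem 2).

Softmax is an analytic diffeomorphism from the zero-sum scores onto the full-support profiles. Every decision point $g$ has positive probability $P(g)$. Thus $\mathcal F$ and $q$ are analytic in θ.

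A conditional expectation minimizes mean squared error. We may therefore hold γ fixed when taking a first derivative of $\mathcal F$. With γ fixed, the part of $\mathcal F$ that depends on $p=\mu(g)$ is
$$P(g)\big[\langle Q_g,p\rangle-\lambda\|p-\gamma(g)\|^2+\tau H(p)\big],\tag{2}$$
where the middle term is absent for speakers.

Let $\bar q$ be $q$ with each block centered, and put $\Psi(\theta)=\bar q-\tau\theta$. One iteration is $T(\theta)=\theta+\eta\Psi(\theta)$. Differentiating (2) gives
$$\nabla\mathcal F=G\Psi,$$
where $G$ is block diagonal with blocks $P(g)(\operatorname{diag}p-pp^\top)$. This matrix is positive definite on the zero-sum scores.

The vector $\bar q$ is bounded, say by $C$. Take an open ball around 0 that contains the initial scores and has radius greater than $C/\tau$. For $\eta\le1/\tau$, the map $T$ sends this ball into itself.

On the closure of the ball, $c_1I\preceq G\preceq c_2I$ with $c_1>0$, and the Hessian of $\mathcal F$ and the Jacobian of Ψ are bounded. For small η, the differential of $T$ is therefore invertible, and
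$$\mathcal F(T\theta)-\mathcal F(\theta)\ge\frac{\eta c_1}2\|\Psi\|^2\ge\frac{c_1}{2c_2}\|\nabla\mathcal F\|\,\|T\theta-\theta\| .$$
By the first result, every orbit converges. At the limit $\Psi=0$, so the limit is a critical point inside the ball.

At a critical point, the differential of $T$ is $I+\eta G^{-1}\nabla^2\mathcal F$. The matrix $G^{-1}\nabla^2\mathcal F$ is similar to $G^{-1/2}\nabla^2\mathcal F\,G^{-1/2}$. It thus has a positive eigenvalue whenever the Hessian does. The second result concludes the proof. ∎

### B. Proof of Proposition 2

**Step 1: first-order conditions.** At a stable profile, $\Psi=0$, and so
$$\mu(g)\ \propto\ \exp\big((Q_g-2\lambda D_g)/\tau\big).\tag{3}$$
Hence $\mu(g)$ maximizes the concave function (2).

Let $v(\omega,\mathbf m)$ be the expected payoff after the words are spoken, including the listeners' bonuses and penalties. The listeners see the whole history. By backward induction, $v$ is the best value they can obtain with γ held fixed. They could follow γ and pay no penalty. They could also play a best joint action and pay at most $2\lambda n$. Therefore
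$$\max\Big\{0,\ \max_a r(\omega,a)-2\lambda n\Big\}\le v(\omega,\mathbf m)\le1+\tau n\ln W.\tag{4}$$

Fix a speaker, with hand $x$, word $m$ and policy $\alpha(m\mid x)$. Up to a term independent of $m$, her local reward is $\mathbb E[v\mid x,m]$. By (3), (4) and (1),
$$\alpha(m\mid x)\le\frac{W^ne^{1/\tau}}K\le\frac{\tau}{4\lambda}.\tag{5}$$

**Step 2: second-order condition.** For a real random variable $Z$, define the seminorm
$$|Z|_i=\Big(\mathbb E\big\|\mathbb E[ZD_i\mid\mathcal X_i]\big\|^2\Big)^{1/2}.$$
Jensen's inequality gives $|Z|_i^2\le2\,\mathbb E Z^2$.

Let $\phi(x,m)$ satisfy $\mathbb E[\phi\mid x]=0$. Replace α by $(1+t\phi)\alpha$, and keep all the other relaxed policies. This multiplies the law of the play by $1+t\phi$.

For each value $I$ of $\mathcal X_i$, let $P_I$ be its probability and let $N_I=\mathbb E[\mu_i\mathbf 1_{\mathcal X_i=I}]$. Both are affine in $t$, and
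$$-\mathbb E\|D_i\|^2=-\mathbb E\|\mu_i\|^2+\sum_I\frac{\|N_I\|^2}{P_I}.$$
At $t=0$,
$$\frac{d^2}{dt^2}\frac{\|N_I\|^2}{P_I}=\frac2{P_I}\Big\|\dot N_I-\frac{N_I}{P_I}\dot P_I\Big\|^2=\frac2{P_I}\big\|\mathbb E[\phi D_i\mathbf 1_{\mathcal X_i=I}]\big\|^2 .$$
The sum over $I$ is $2|\phi|_i^2$. The speaker's expected entropy has second derivative $-\mathbb E\phi^2$. All remaining terms of $\mathcal F$ are affine in $t$.

At a critical point, the sign of the Hessian does not depend on the coordinates. Stability therefore gives
$$2\lambda\sum_i|\phi|_i^2\le\tau\,\mathbb E\phi^2.\tag{6}$$

**Step 3: splitting the vocabulary.** Fix $f$. For signs $\sigma\in\{\pm1\}^K$, let $\bar\sigma(x)=\sum_m\alpha(m\mid x)\sigma_m$. Over uniformly random signs, $\bar\sigma(x)^2$ has mean $\sum_m\alpha(m\mid x)^2$, which is at most $\tau/(4\lambda)$ by (5). We can thus fix signs such that
$$\mathbb E[f^2\bar\sigma^2]\le\frac{\tau}{4\lambda}\,\mathbb E f^2 .$$

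Take $\phi=f(x)(\sigma_m-\bar\sigma(x))$. Then $\mathbb E[\phi\mid x]=0$ and $\mathbb E\phi^2\le\mathbb Ef^2$. Listener $i$ hears the word, so $|f|_i=|f\sigma_m|_i$. By (6),
$$\sqrt{U_i(f)}=|f\sigma_m|_i\le|\phi|_i+|f\bar\sigma|_i\le2\sqrt{\frac{\tau}{2\lambda}\,\mathbb Ef^2}.\qquad∎$$

### C. Proof of Theorem 1

**Lemma 1.** *Fix a speaker $s$ and a listener $i$. Suppose that, for some $u\ge0$ and some probability vector ν on $X_s$,*
$$U_i(f)\le u\sum_x\nu(x)f(x)^2\quad\text{for all }f.\tag{7}$$
*Let $b$ be the action prescribed by a protocol of size $M$ on $X_s\times Y_i$. Then $\mathbb E[D_i(b)]\le\sqrt{Mu}$.*

*Proof.* Both $\mathbf 1_{B_j}(y_i)$ and $b_j(y_i)$ are functions of $\mathcal X_i$. Conditioning on $\mathcal X_i$ and applying Cauchy–Schwarz gives
$$\mathbb E[D_i(b)]\le\sum_j\mathbb E\Big[\mathbf 1_{B_j}\big\|\mathbb E[\mathbf 1_{A_j}D_i\mid\mathcal X_i]\big\|\Big]\le\sum_j\sqrt{u\,\nu(A_j)\Pr(y_i\in B_j)} .$$
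The rectangles partition $X_s\times Y_i$. Their masses $\nu(A_j)\Pr(y_i\in B_j)$ under the product measure therefore sum to 1, even when the actual hands are correlated. A second use of Cauchy–Schwarz finishes the proof. ∎

**Lemma 2.** *In a two-agent game, let β be Bob's relaxed action distribution, and let $\tau\ge0$. Suppose that (7) holds and that, almost surely, β maximizes $p\mapsto\langle r(\omega,\cdot)-2\lambda D,p\rangle+\tau H(p)$. Then*
$$J(\gamma)\ge V_M-\frac{R^2}{8\lambda}-2\lambda\sqrt{Mu}-\tau\ln W .$$

*Proof.* Let $b$ be the action of an optimal protocol of size $M$, and write $r$ for the vector $r(\omega,\cdot)$. Comparing β with the pure action $b$ gives
$$r(b)\le\langle r,\beta\rangle-2\lambda\langle D,\beta\rangle+2\lambda D(b)+\tau\ln W .$$
Since $D$ has conditional mean zero, $\mathbb E\langle D,\beta\rangle=\mathbb E\|D\|^2$. Since projection leaves Alice's policy unchanged, $\mathbb E\langle r,\beta\rangle=J(\gamma)+\mathbb E\langle r,D\rangle$. Since the coordinates of $D$ sum to zero, every real $c$ satisfies
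$$\langle r,D\rangle=\langle r-c\mathbf 1,D\rangle\le2\lambda\|D\|^2+\frac{\|r-c\mathbf 1\|^2}{8\lambda}.$$
Choose the best $c$ in each deal and take expectations. The terms in $\mathbb E\|D\|^2$ cancel, and Lemma 1 bounds $\mathbb E[D(b)]$. ∎

At a stable profile, (3) gives the maximization hypothesis of Lemma 2. Proposition 2 gives (7) with $u=2\tau/\lambda$ and ν the law of $x$. This proves the inequality of Theorem 1.

With the stated parameters and $M=2^k$, the three losses are at most $\varepsilon/4$, $\varepsilon/2$ and $\varepsilon/4$. Condition (1) can be met with $\log_2K=O(1/\tau)$. Proposition 1 gives the convergence. ∎

### D. Proof of Theorem 2

Let $p$ be the probability that the relaxed profile does not play $a^*(\omega)$. By the definition of the gap,
$$\mathbb Ev\le\mathbb E\,r(\omega,a^*)-\Delta p+\tau n\ln W .$$
Together with (4), this gives $p\le n(2\lambda+\tau\ln W)/\Delta$.

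Along a play of μ, let $b_i$ be the action that the perfect convention prescribes from the hand $x_{s(i)}$ and the actual observation $y_i$. This is a protocol of size $M$ on $X_{s(i)}\times Y_i$. On the event $a=a^*$, we have $a_i=b_i$ for all $i$. Proposition 2 and Lemma 1 thus give
$$\mathbb E[1-\gamma_i(b_i)]=\Pr(a_i\ne b_i)+\mathbb E[D_i(b_i)]\le p+\sqrt{2M\tau/\lambda}.$$

Let $w(\omega,\mathbf m)$ be the probability that the projected listeners play $a^*(\omega)$ after the words $\mathbf m$. On the event $a=a^*$, it equals $\prod_i\gamma_i(b_i)$. Hence, on every play of μ,
$$1-w(\omega,\mathbf m)\le\mathbf 1_{a\ne a^*}+\sum_i\big(1-\gamma_i(b_i)\big).$$
The pair $(\omega,\mathbf m)$ has the same law under μ and γ. So γ fails with probability at most $(n+1)p+n\sqrt{2M\tau/\lambda}$. With the stated parameters, each of these two terms is at most $\varepsilon/2$. ∎

### E. Proof of Proposition 3

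Let $U$ be a positive semidefinite quadratic form, and let $U^*$ be its maximum over sign vectors. We use two facts.

- A sign vector with $U(f)\ge c_0U^*$ can be found in polynomial time, where $c_0>0$ is an absolute rational constant. Alon and Naor (2006) give this for bilinear forms. By Cauchy–Schwarz, one of their two sign vectors works here.
- Some probability vector ν satisfies $U(f)\le\frac\pi2U^*\sum_x\nu(x)f(x)^2$ for all $f$. This is the semidefinite dual of the $\pi/2$ theorem (Nesterov, 1998).

We may assume that $R^2$ is rational and at most $W$. Set $\lambda=R^2/(4\varepsilon)$ and $u_0=c_0\varepsilon^2/(32\lambda^2M)$. Start with the empty message $m(x)$, and repeat the following steps.

1. Maximize $\mathbb E[\langle r,\beta(\omega)\rangle-\lambda\|\beta(\omega)-\gamma(y,m)\|^2]$ over probability vectors $\beta(\omega)$ and $\gamma(y,m)$.
2. For the resulting $D=\beta-\gamma$, find $f:X\to\{\pm1\}$ with $U(f)\ge c_0U^*$.
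3. If $U(f)<u_0$, return $m$ and γ. Otherwise, append the bit $f(x)$ to the message.

Step 1 is a concave quadratic program with at most $2W|\Omega|$ variables, since only pairs $(y,m)$ that occur matter. It can be solved exactly in polynomial time. Its value lies in $[0,1]$. At its optimum, γ is the projection of β, and β satisfies the maximization hypothesis of Lemma 2 with $\tau=0$.

After appending $f$, one may keep β and project again. This lowers the penalty by
$$\lambda\,\mathbb E\big\|\mathbb E[D\mid y,m,f]\big\|^2\ \ge\ \lambda U(f)\ \ge\ \lambda u_0,$$
where the first inequality is Jensen's. At most $1/(\lambda u_0)=O(R^2M/\varepsilon^3)$ bits are therefore appended.

At termination, (7) holds with $u=\pi u_0/(2c_0)\le\varepsilon^2/(16\lambda^2M)$. Lemma 2 bounds the loss by $\varepsilon/2+\varepsilon/2$. ∎

### F. Proof of Theorem 3

**Tools.** A Unique Games instance is a bipartite graph with a bijection $\pi_e$ of a label set $[N]$ on each edge. A labeling ℓ satisfies $e=(v,w)$ if $\ell(w)=\pi_e(\ell(v))$. The conjecture states that, for every $\zeta>0$ and a suitable constant $N$, it is NP-hard to distinguish instances in which a fraction $1-\zeta$ of the edges can be satisfied from those in which at most a fraction ζ can.

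The influence $\operatorname{Inf}_j f$ is the expected variance of $f$ in coordinate $j$, given the other coordinates. Let Φ be the standard normal distribution function. For standard Gaussians $Z,Z'$ with correlation ρ, put
$$\Gamma_\rho(p,p')=\Pr[Z\le\Phi^{-1}(p),\ Z'\le\Phi^{-1}(p')].$$

We use the following result (Mossel, 2010, Theorem 1.14 and Proposition 1.15). Fix a full-support law on a product of two finite sets, with maximal correlation at most $\rho<1$, and fix $\epsilon'>0$. There is $\iota>0$, independent of $N$, with the following property. Let $(x_j,y_j)_{j\le N}$ be independent samples from this law, and let $f,g$ take values in $[0,1]$. If $\min(\operatorname{Inf}_jf,\operatorname{Inf}_jg)\le\iota$ for all $j$, then
$$\Gamma_{-\rho}(\mathbb Ef,\mathbb Eg)-\epsilon'\le\mathbb E[f(x)g(y)]\le\Gamma_\rho(\mathbb Ef,\mathbb Eg)+\epsilon'.\tag{8}$$

**One pair of cards.** We may assume that $\delta<1$ is rational, and we set $\delta'=\delta/4$. Let $\mathcal B$ be the set of functions $[M]\to\{\pm1\}$ whose values sum to zero. For $z=\pm1$, let $P_z$ be the law on pairs $(\xi,\chi)\in[M]\times\mathcal B$ with density
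$$1+(1-\delta')\,z\,\chi(\xi)$$
relative to the uniform law. Both of its marginals are uniform.

For a uniform χ and $j\ne j'$, we have $\mathbb E[\chi(j)\chi(j')]=-1/(M-1)$. Every $h:[M]\to\mathbb R$ of mean zero therefore satisfies
$$\mathbb E\Big(\frac1M\sum_jh(j)\chi(j)\Big)^2=\frac{\mathbb Eh^2}{M-1}.$$
So $P_z$ has maximal correlation at most $\rho=1/\sqrt{M-1}$. Take ι valid in (8) for both signs, with $\epsilon'=\delta'/K$.

**The game.** Nature draws an edge $e=(v,w)$ and a uniform sign $z$. Independently for each label $j$, it draws $(x_j,y_{\pi_e(j)})$ from $P_z$. Each of the $2N$ cards is then independently redrawn, uniformly, with probability $\delta'$.

Alice sees $(v,x)$ and Bob sees $(w,y)$. The team wins if Bob names $z$. Since $M$ and $N$ are constants, this game has polynomial size.

**Completeness.** Suppose that ℓ satisfies a fraction $1-\delta'$ of the edges. Alice says $m=x_{\ell(v)}$, and Bob answers $y_{\ell(w)}(m)$. They lose with probability at most $\delta'+2\delta'+\delta'/2\le\delta$.

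**Soundness.** Fix any convention with $K$ words. Let $f_{v,m}(x)$ be the probability that Alice says $m$ when her cards *before redrawing* are $x$. Define $g_{w,m}(y)$ likewise as the probability that Bob answers $+1$ to the word $m$. On the edge $e$, the team wins with probability
$$\frac12+\frac12\sum_m\big(\mathbb E_{+}[f_{v,m}g_{w,m}]-\mathbb E_{-}[f_{v,m}g_{w,m}]\big),\tag{9}$$
where the subscript is the sign $z$.

Redrawing multiplies the degree-$d$ part of the Efron–Stein decomposition by $(1-\delta')^d$. Each of these functions therefore has total influence at most $\max_d d(1-\delta')^{2d}\le1/\delta'$.

For each vertex, list the labels that have influence greater than ι on one of its $K$ functions. Each list has at most $K/(\delta'\iota)$ labels. Call an edge *matched* if $\pi_e$ sends a label in the list of $v$ into the list of $w$.

Choosing labels at random from the lists satisfies each matched edge with probability at least $(\delta'\iota/K)^2$. Take $\zeta=\delta'\min\{1,(\delta'\iota/K)^2\}$. In an instance of value at most ζ, at most a fraction $\delta'$ of the edges are then matched.

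On an unmatched edge, (8) applies to every term of (9). Let $E$ be the event $Z\le\Phi^{-1}(p)$, and let $t=\Phi^{-1}(p')$. Since Φ is $(2\pi)^{-1/2}$-Lipschitz,
$$\Gamma_\rho(p,p')-\Gamma_{-\rho}(p,p')=\mathbb E\Big[\mathbf 1_E\Big(\Phi\Big(\tfrac{t-\rho Z}{\sqrt{1-\rho^2}}\Big)-\Phi\Big(\tfrac{t+\rho Z}{\sqrt{1-\rho^2}}\Big)\Big)\Big]\le\sqrt{\frac2{\pi(M-2)}}\ \mathbb E[|Z|\mathbf 1_E].$$
For $p>0$, Jensen's inequality gives $e^{s\mathbb E[|Z|\mid E]}\le2e^{s^2/2}/p$ for all $s>0$. Hence $\mathbb E[|Z|\mathbf 1_E]\le p\sqrt{2\ln(2/p)}$.

The numbers $p_m=\mathbb Ef_{v,m}$ sum to 1, so concavity gives $\sum_mp_m\sqrt{\ln(2/p_m)}\le\sqrt{\ln(2K)}$. On an unmatched edge, (9) is therefore at most
$$\frac12+\sqrt{\frac{\ln(2K)}{\pi(M-2)}}+\delta'.$$
The matched edges add at most $\delta'$ to the average. ∎

### G. Proof of Proposition 4

Let $w_m$ be the probability of the word $m$. Let $p_m$ be the posterior on the die given $m$, and let $\bar p$ be the uniform prior. Define
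$$\psi(p)=\tau\ln\Big(e^{1/(2\tau)}+\sum_{j=1}^6e^{p(j)/\tau}\Big).$$
Let $\beta^*(p)$ be Bob's softmax response to $p$, and let $\beta_m$ be his actual policy. Alice's expected entropy equals $H(w)-\sum_mw_m\operatorname{KL}(p_m\|\bar p)$. Therefore
$$\mathcal F=\tau H(w)+\sum_mw_m\Big[\psi(p_m)-\tau\operatorname{KL}(p_m\|\bar p)-\tau\operatorname{KL}\big(\beta_m\|\beta^*(p_m)\big)\Big].$$

Consider the profile in which Alice speaks uniformly at random and Bob plays $\beta^*(\bar p)$. Its payoff is below $1/2$. Each guess has the same probability $\kappa<e^{-1/(3\tau)}$.

By symmetry, $\bar p$ is a critical point of $\psi-\tau\operatorname{KL}(\cdot\|\bar p)$ on the simplex. The second derivative in a zero-sum direction $h$ is $(\kappa/\tau-6\tau)\|h\|^2$. This is negative for every τ, because
$$\sup_{\tau>0}\ \tau^{-2}e^{-1/(3\tau)}=36e^{-2}<6 .$$

The bracket thus has a nondegenerate local maximum at $(\bar p,\beta^*(\bar p))$, and $H(w)$ has one at the uniform vector. Alice's policy is recovered smoothly as $\alpha(m\mid j)=6w_mp_m(j)$. Hence $\mathcal F$ decreases at least quadratically in every direction from this profile, and its Hessian there is negative definite.

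The identity $\nabla\mathcal F=G\Psi$ of Appendix A also holds without relaxation. For small η, all eigenvalues of $I+\eta G^{-1}\nabla^2\mathcal F$ lie in $(0,1)$. The profile therefore attracts a neighborhood of itself. ∎
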